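# Finding Hidden Vertex Expanders with Branching Mirror Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the problem of finding a large, well-connected induced subgraph. Suppose that an $n$-vertex graph of maximum degree $\Delta$ has an induced subgraph with $k$ vertices and vertex expansion $\gamma$. We give a randomized polynomial-time algorithm that finds an induced subgraph with $\Omega(k)$ vertices and vertex expansion
$$\frac{\max\{\gamma^2,\ \gamma/\log n\}}{\operatorname{polylog}(\Delta/\gamma)}.$$
The hidden subgraph may be arbitrarily small and need not have a sparse boundary. On bounded-degree graphs, the previous guarantee decayed exponentially in $1/\gamma$ and also depended on $n/k$. The exponent 2 is optimal, assuming the Small-Set Expansion Hypothesis and $\mathsf{NP}\not\subseteq\mathsf{BPP}$.

The algorithm extends to vertex scores in $[0,1]$. If the hidden subgraph has mean score $\rho\ge1/n$, the output keeps a constant fraction of its total and mean score, at a further cost of $\Delta\operatorname{polylog}(1/\rho)$ in expansion. On bounded-degree graphs this gives a bicriteria constant-factor approximation to the nonnegative scan statistic under an internal conductance constraint.

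## 1. Introduction

Disease outbreaks and network intrusions raise the observations on a connected part of a network. They are commonly detected by maximizing a score over candidate subgraphs. Connectivity alone admits long, fragile shapes, so Qian and Saligrama (2014) and Aksoylar, Orecchia and Saligrama (2017) ask that the candidates have large *internal conductance*. Aksoylar et al. relax this requirement to a semidefinite constraint, show that an optimal solution for nonnegative objectives is a weighting of the vertices, and solve the relaxation by mirror descent.

Two obstacles separate that relaxation from an approximation algorithm. First, its rounding guarantees only that the output is connected. Second, it obtains convexity by routing all flow through one anchor vertex $r$, which restricts a set of conductance $\gamma$ to volume $O(d_r/\gamma)$. Large expanders are thereby excluded. The underlying question is this: *if a graph contains a large, well-connected subgraph of high score, can we find one?*

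We show that, for vertex expansion, finding a large expander loses little more than Cheeger's inequality loses in certifying a given one. The proof has two parts.

1. **Search without an anchor.** Expanding vertex weightings do not form a convex set. We optimize over them by mirror descent with branching. A step with many branches also makes large progress in relative entropy, so the whole search tree has polynomial size.
2. **Rounding across scales.** The weights of a fractional expander can range over a factor exponential in $1/\gamma$, and thresholding pays that factor. We instead sample paths that pass through all the scales and attach them to a small set of hubs.

### Related work

The closest result is due to Oveis Gharan and Rezaei (2015), who introduced the maximum induced expander problem. If a $\Delta$-regular graph has an induced subgraph on $\delta n$ vertices with spectral gap $\lambda$, their algorithm finds one on $\Omega(\delta n)$ vertices with gap of order $\lambda/(\log^2\delta\cdot\exp(\Delta/\lambda))$. For fixed $\Delta$, Theorem 2.1 gives gap $\lambda^4/\operatorname{polylog}(1/\lambda)$, with no dependence on $\delta$. Their spectral bound can be the better one when $\Delta$ is large.

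Krivelevich (2017) finds linear-size expanders in locally sparse graphs. Louf and Skerman (2021) obtain induced expanders from expanding topological minors, and Peng and Shen (2026) test for induced expanders of linear size. Expander decomposition (Kannan et al., 2004; Saranurak and Wang, 2019) does not solve our problem by itself, because the few edges it deletes may destroy the hidden subgraph. Qualitative relations between weighted and unweighted expansion are studied by Elek (2021) and by Li, Špakula and Zhang (2021).

We use several familiar ideas: recursive cutting and pruning from expander decomposition, the entropy analysis of multiplicative weights (Arora et al., 2012), path sampling (Raghavan and Thompson, 1987), and the grouping of terminals along trees (Chekuri et al., 2005).

## 2. Well-Connected Subgraph Detection

### 2.1. Notation

Let $G=(V,E)$ be a simple graph with $n\ge2$ vertices and degrees at most $\Delta$, where $2\le\Delta\le n$. Write $G_S$ for the subgraph induced by $S$, and $x(S)=\sum_{v\in S}x_v$. Logarithms are binary unless written $\ln$. Implicit constants are absolute unless stated otherwise.

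A *separation* of a graph is a partition $(A,X,B)$ of its vertices with no edge between $A$ and $B$. The *vertex expansion* of $S$ is
$$h(S)=\min\frac{|X|}{\min\{|A\cup X|,|B\cup X|\}},$$
taken over separations of $G_S$ with nonzero denominator. A connected set has $h(S)\ge1/|S|$. The *internal conductance* of $S$ is
$$\phi(S)=\min_{\emptyset\ne T\subsetneq S}\frac{|E(T,S\setminus T)|}{\min\{\mathrm{Vol}(T),\mathrm{Vol}(S\setminus T)\}},$$
where volumes are sums of degrees in $G$, and singletons have $\phi=1$. The two measures agree within a factor $2\Delta$ (see the appendix).

### 2.2. Main results

Let $\gamma,\rho\in[1/n,1]$, and define
$$\beta(L)=\max\left\{\frac{\gamma^2}{L^7},\ \frac{\gamma}{L^5\log n}\right\}.$$
Our algorithms take the parameters as input, run in randomized time $n^{O(1)}$, and succeed with high probability.

**Theorem 2.1.** *If $G$ has a set $S$ with $|S|\ge k$ and $h(S)\ge\gamma$, we can find $S'$ with*
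$$|S'|=\Omega(k),\qquad h(S')=\Omega\big(\beta(\log(\Delta/\gamma))\big).$$

**Theorem 2.2.** *Let $c\in[0,1]^V$. If $G$ has a set $S$ with $|S|=k$, $h(S)\ge\gamma$ and $c(S)\ge\rho k$, we can find $S'$ with*
$$c(S')=\Omega\big(\rho\max\{k,|S'|\}\big),\qquad h(S')=\Omega\big(\beta(\log(\Delta/\gamma\rho))/\Delta\big).$$

In both theorems, when $|S|=k$, we can also ensure $|S'|=O(k)$ if $\beta(\cdot)$ is replaced by $\gamma/\log^6n$.

**Corollary 2.3.** *Fix $\Delta$, and let constants depend on it. For any nonnegative scores $c$, we can find $S'$ with*
$$\frac{c(S')}{\sqrt{|S'|}}=\Omega\left(\max_{\phi(S)\ge\gamma}\frac{c(S)}{\sqrt{|S|}}\right),\qquad \phi(S')=\Omega(\gamma/\log^6n).$$
*If the maximum is restricted to sets whose mean score is at least $\rho$ times their largest score, we can instead ensure $\phi(S')=\Omega(\gamma^2/\log^7(2/\gamma\rho))$.*

The quadratic loss is necessary.

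**Theorem 2.4.** *Assume the Small-Set Expansion Hypothesis and $\mathsf{NP}\not\subseteq\mathsf{BPP}$. There are constants $\Delta_0,C$ such that the following holds for every fixed $\alpha\in(0,1]$ and every sufficiently small fixed $\gamma$. Given a graph of maximum degree at most $\Delta_0$ that has a set of at least $k$ vertices with $h\ge\gamma$, no randomized polynomial-time algorithm can always find, with probability $2/3$, a set of at least $\alpha k$ vertices with $h\ge C\gamma^2/\alpha$.*

## 3. Relaxation

We first fix the parameters, taking $\rho=1$ for Theorem 2.1. Let $L\ge L_0+4\log(\Delta/\gamma\rho)$ be an integer, and set
$$\varepsilon=2^{-L},\qquad \psi=\frac{\gamma}{32L},\qquad \eta=a\max\left\{\frac{\psi^2}{L},\frac{\psi}{\log n}\right\},$$
$$R=\lceil10^4L/\eta\rceil,\qquad \ell=6R+1,\qquad \kappa=10^5L.$$
Here $a\le1/15$ is a sufficiently small constant, and $L_0$ is then a sufficiently large one. Since $\ell=O(L^4/\gamma^2)$, we have
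$$\Delta\ell\varepsilon\le10^{-4}\rho. \tag{1}$$

A random walk *mixes* a probability vector $\sigma$ if both of its endpoints $u,u'$ have law $\sigma$ and
$$\mathbb E\big[f(u)(1-f(u'))\big]\ge\tfrac12\bar f(1-\bar f)\quad\text{for all }f:V\to[0,1],$$
where $\bar f=\sum_v\sigma_vf(v)$. Here a random walk means any efficiently samplable distribution on walks in $G$.

**Definition 3.1.** A probability vector $\pi$ on $V$ is a *fractional expander* if it has two properties.

- **(E)** Every separation of $G$ satisfies $\min\{\pi(A\cup X),\pi(B\cup X)\}\le\pi(X)/\eta+\varepsilon$.
- **(M)** Some $\sigma\le2\pi$ is mixed by a walk that visits each $v$ with probability at most $\pi_v/\eta$.

Known algorithms either cut a given weighting or mix it.

**Lemma 3.2.** *Given a positive probability vector $\sigma$ on $W\subseteq V$, we can find one of the following:*

- *a separation of $G_W$ with $0<\sigma(A)\le\sigma(B)$ and $\sigma(X)\le\psi\,\sigma(A\cup X)$;*
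- *a walk in $G_W$ that mixes $\sigma$ and visits each $v$ with probability at most $\sigma_v/(15\eta)$.*

We also need a pruning lemma. It is used only for existence, and holds for arbitrary $\eta\le1/10$ and $\varepsilon$.

**Lemma 3.3.** *Suppose $\pi$ satisfies (E), and $Y\subseteq V$ has $\xi:=\pi(Y)/\eta+\varepsilon\le1/100$. Then some $V'\subseteq V\setminus Y$ has $\pi(V')\ge1-2\xi$, and every separation of $G_{V'}$ satisfies*
$$\pi(X)\ge\tfrac\eta2\min\{\pi(A\cup X),\pi(B\cup X)\}.$$

## 4. Mirror Descent with Branching

**Theorem 4.1.** *Let $P\subseteq\{z\in[0,1]^V:z(V)=k\}$ be given by a linear program of polynomial size, possibly with auxiliary variables. Suppose $\mathbf 1_S\in P$ for some $S$ with $h(S)\ge\gamma$. In time $\operatorname{poly}(n,1/\varepsilon)$ we can find $z\in P$ and a fractional expander $\pi$, together with its walk, such that*
$$\frac{z_v}{9k}\le\pi_v\le\frac{13}{k}\quad\text{for all }v.$$

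The algorithm maintains a positive vector $x$ with $x(V)=k$, initially constant. Write $\langle g,x\rangle=\frac1k\sum_vg_vx_v$.

### 4.1. Decomposing an iterate

Put $w^j=\min\{2^jx,8\}$ coordinatewise. A vertex is *saturated at level $j$* if $w^j_v=8$. Start with $V$ as the only cluster of level 0.

To process a cluster of level $j<L$, let $W$ initially be the whole cluster. While $w^j(W)>k/2$, apply Lemma 3.2 to $w^j$ normalized on $W$.

- If it returns a separation $(A,X,B)$, make $A$ a cluster of level $j+1$, remove $X$, and continue with $W=B$.
- If it returns a walk, declare $W$ a *core of level $j$* and finish with this cluster.

If $w^j(W)\le k/2$, make $W$ a cluster of level $j+1$. Since $w^{j+1}\le2w^j$, every level-$j$ cluster $U$ has $w^j(U)\le k$.

Let $F$ be the set of removed vertices that were unsaturated at the level of their removal.

**Lemma 4.2.** *We have $x(F)\le\gamma k/32$ and $\sum_{\text{cores }U}2^{-\mathrm{level}(U)}\le2$. Moreover, at least one of the following holds:*

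- *(a) $|S\cap F|\ge\gamma k/8$;*
- *(b) a core contains more than $3k/4$ vertices of $S$;*
- *(c) a level-$L$ cluster contains more than $3k/4$ vertices of $S$.*

### 4.2. Testing a core

A core now plays the role of the anchor. Let $P_U$ consist of those $z\in P$ for which every separation of $G$ satisfies
$$z(X)\ge\gamma\big(z(D\setminus U)-z(D\cap U)\big),\qquad D=A\cup X. \tag{2}$$
By max-flow min-cut, (2) says that supplies $\gamma z_v$ outside $U$ can be routed to sinks of capacity $\gamma z_u$ in $U$, with each vertex $v$ sending out at most $z_v$. Thus $P_U$ has a linear description of polynomial size.

For each core $U$, of level $j$, minimize over $z\in P_U$ the *excess*
$$\frac1k\sum_{v\in U}\big(z_v-8\cdot2^jx_v\big)_+ .$$

**Lemma 4.3.** *If $|S\cap U|\ge k/2$, then $\mathbf 1_S\in P_U$. If $z\in P_U$ has excess at most $\varepsilon$, then $z$ and $\pi\propto z+8w^j\mathbf 1_U$ satisfy the conclusion of Theorem 4.1.*

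The algorithm stops as soon as some core has minimum excess at most $\varepsilon$.

### 4.3. Updates and convergence

*Proof of Theorem 4.1.* Consider the potential $\Psi(x)=\frac1k\sum_{v\in S}\ln x_v$. It starts at $-\ln n$ or above, and it is never positive, by concavity. At an iterate where the algorithm does not stop, we allow two kinds of move.

**Descent.** Let $U$ be a core of level $j$ with $P_U\ne\emptyset$. Linear programming duality gives $b\in[0,1]^U$ such that
$$\langle b,z\rangle\ge\varepsilon+8\cdot2^j\langle b,x\rangle\quad\text{for all }z\in P_U.$$
Let $g_U$ be $b$ divided by the right-hand side. Then $g_U\le1/\varepsilon$ and $\langle g_U,x\rangle\le2^{-j}/8$, while $\langle g_U,z\rangle\ge1$ on $P_U$.

Let $g$ be $\frac8\gamma\mathbf 1_F+\sum_Ug_U$, with entries rounded up to multiples of $1/8$. The summands have disjoint supports, so $0\le g\le1/\varepsilon$. Lemma 4.2 gives $\langle g,x\rangle\le\frac14+\frac14+\frac18=\frac58$. In cases (a) and (b), we have $\langle g,\mathbf 1_S\rangle\ge1$.

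The move multiplies $x_v$ by $1+\varepsilon g_v/2$ and renormalizes. Since $\ln(1+t)\ge3t/4$ on $[0,1/2]$, in cases (a) and (b) it raises $\Psi$ by at least $\frac\varepsilon2(\frac34-\frac58)=\varepsilon/16$.

**Jumps.** A level-$L$ cluster has at most $k/8$ saturated vertices, and its unsaturated part has $x$-weight at most $\varepsilon k$. Pack these unsaturated parts into at most $2^L+1$ groups, each of weight at most $2\varepsilon k$.

A jump multiplies $x$ by $2^L$ on one group and renormalizes, dividing by at most 3. In case (c), some group contains $5k/8$ vertices of $S$. Its jump raises $\Psi$ by at least $\frac58L\ln2-\ln3\ge L/4$.

**The search tree.** Give a descent move credit $\varepsilon/16$ and a jump credit $L/4$. Explore every sequence of moves of total credit at most $\ln n$. At each iterate where we do not stop, some move raises $\Psi$ by at least its credit. Since $\Psi$ can rise by at most $\ln n$, the algorithm stops at some explored iterate.

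At every iterate,
$$\sum_{\text{moves}}e^{-16\cdot\text{credit}}\le e^{-\varepsilon}+(2^L+1)e^{-4L}\le1 .$$
By induction, the same bound holds for the sum over all sequences of any fixed length. Each explored sequence contributes at least $n^{-16}$, so there are at most $n^{16}$ of each length. Their lengths are at most $16\varepsilon^{-1}\ln n$. The rounding of $g$ keeps the bit lengths polynomial. ∎

## 5. Rounding

Take $z,\pi,\sigma$ from Theorem 4.1. Until Section 5.4, assume $k\ge13\cdot10^4L\ell$.

Let $\delta\le13/k$ be the largest number such that
$$\pi(V_{\rm top})\ge2\varepsilon,\qquad V_{\rm top}=\{v:\pi_v\ge\varepsilon\delta\}.$$
Call $v$ *heavy* if $\pi_v>\delta$, and *light* otherwise. The heavy vertices have mass at most $2\varepsilon$: there are none if $\delta=13/k$, and otherwise this follows from maximality. Put
$$N=1/\delta\ge k/13,\qquad m=N/\ell\ge10^4L .$$
We will build a subgraph with $O(N)$ vertices.

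### 5.1. Hubs and links

We first concentrate $\sigma$ on few vertices. This will let us take a union bound over cuts while sampling only $O(m)$ walks.

**Lemma 5.1.** *We can find at most $m$ vertices, called hubs, and a flow into them along paths of at most $\ell$ vertices, all light, such that:*

- *each $v$ ships at most $m\sigma_v$, and the total shipped is at least $0.99m$;*
- *each hub receives between 1 and 2;*
- *at most $10L$ flows through any vertex, counting endpoints.*

A *link* is a connected set of at most $3\ell$ vertices containing two designated hubs. We regard it as an edge between them.

**Lemma 5.2.** *We can find a set $Z$ of hubs receiving at least $m/2$ in total, and at most $512m$ links between hubs of $Z$, such that:*

- *each vertex lies in at most $\kappa$ links;*
- *every $Z'\subseteq Z$ with $|Z'|\le|Z|/2$ is joined to $Z\setminus Z'$ by at least $|Z'|/(4\kappa)$ links.*

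Let $H$ be the union of these links, so $Z\subseteq H$ and $|H|=O(N)$. Call $S'\supseteq H$ *$\Lambda$-routable* if all its vertices can simultaneously send one unit each to $Z$ within $G_{S'}$, with at most $\Lambda$ units through any vertex, counting endpoints. Routing along links shows that $H$ is $3\ell\kappa$-routable.

**Lemma 5.3.** *If $S'$ is $\Lambda$-routable, then $h(S')\ge1/(5\Lambda\kappa^2)$.*

*Proof.* Take a separation of $G_{S'}$, named so that $|Z\cap A|\le|Z|/2$. Every link from $Z\cap A$ to $Z\setminus A$ meets $X$, so $|Z\cap A|\le4\kappa^2|X|$. Flow starting in $A\cup X$ either meets $X$ or ends in $Z\cap A$. Hence $|A\cup X|\le\Lambda(|X|+|Z\cap A|)\le5\Lambda\kappa^2|X|$. ∎

### 5.2. Reaching the required size

**Lemma 5.4.** *We can extend $H$ to a $3\ell\kappa$-routable set $S'$ with $N/8\le|S'|=O(N)$.*

### 5.3. Collecting the score

For Theorem 2.2, guess a vertex $r\in S$. Let $P$ consist of the vectors $z\in[0,1]^V$ with $z(V)=k$, $z_r=1$ and $\sum_vc_vz_v\ge\rho k$ for which some $y\in\mathbb R_{\ge0}^E$ satisfies
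$$y(E)\le k,\qquad \sum_{e\ni v}y_e\le\Delta z_v,\qquad y(E(A,V\setminus A))\ge z_v\quad(v\in A,\ r\notin A). \tag{3}$$
The cut constraints have a compact flow formulation. A spanning tree of $G_S$ shows that $\mathbf 1_S\in P$.

We use the following theorem of Bang-Jensen, Frank and Jackson (1995), made algorithmic by Post and Swamy (2015). Suppose that in a weighted digraph every vertex other than $r$ has in-weight at least its out-weight. Then one can compute a distribution on arborescences rooted at $r$ that uses each arc with probability at most its weight, and contains each $v$ with probability at least $\min\{1,\operatorname{mincut}(r,v)\}$.

Applying this to both orientations of $y$ gives a random tree $T\ni r$, with explicitly listed support, such that
$$\Pr[v\in T]\ge z_v,\qquad \mathbb E\deg_T(v)\le2\Delta z_v,\qquad \mathbb E|E(T)|\le2k. \tag{4}$$

**Lemma 5.5.** *Either some tree in the support has at most $\ell$ vertices and score at least $\rho k/2$, or we can extend $H$ to a $3\ell\kappa(\Delta+1)$-routable set $S'$ with $|S'|=O(N)$ and $c(S')\ge\rho N/80$.*

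### 5.4. Proof of Theorems 2.1 and 2.2

Take the smallest admissible $L$. Then $1/\varepsilon=n^{O(1)}$ and
$$\frac1{\ell\kappa^3}=\Omega(\eta/L^4)=\Omega(\beta(L)).$$
For Theorem 2.1, guess $|S|$, so that we may assume $|S|=k$, and let $P=\{z\in[0,1]^V:z(V)=k\}$. For large $k$, Theorem 2.1 follows from Lemmas 5.3 and 5.4, and Theorem 2.2 from Lemmas 5.3 and 5.5. A small tree from Lemma 5.5 is also a valid output, since it has $h\ge1/\ell$ and at most $k$ vertices.

If $k<13\cdot10^4L\ell$, every connected set of at most $k$ vertices has $h\ge1/k=\Omega(\beta(L))$. For Theorem 2.1, output any connected set of size $k$. For Theorem 2.2, cut the Euler tour of each tree in (4) into segments of at most $k$ vertices. The expected number of segments is at most 5, so some segment has score at least $\rho k/5$.

Finally, to ensure $|S'|=O(k)$, also require $L\ge\log(26n)$, so that $L=\Theta(\log n)$. The vertices with $\pi_v\ge1/(2n)$ have mass at least $1/2$. Therefore $\delta=13/k$ and $N=k/13$. ∎

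## 6. Conclusion

On bounded-degree graphs, a large induced expander can be found with Cheeger's quadratic loss, up to factors polylogarithmic in $1/\gamma$. For vertex expansion, large degrees cost only further polylogarithmic factors. The running time is a large polynomial, and we have not optimized the logarithms. Our results concern optimization with nonnegative scores and make no claim of statistical optimality. It remains open whether the factor $\Delta$ in Theorem 2.2 can be removed.

# Appendix

### Vertex expansion, conductance and the spectral gap

For a separation of $G_S$ with $|A|\le|B|$, we have $\Delta|X|\ge|E(A,X)|\ge\phi(S)|A|$. Conversely, a set $T\subseteq S$ with $|T|\le|S|/2$ has at least $h(S)|T|$ neighbors in $S\setminus T$. Therefore
$$\phi(S)/(2\Delta)\le h(S)\le\Delta\,\phi(S).$$

For a multigraph of maximum degree $d$ and Laplacian gap $\lambda$, Cheeger's inequality says that every cut has at least $\lambda/2$ edges per vertex of its smaller side, and that a sweep cut has at most $\sqrt{2d\lambda}$. Thus, for fixed $\Delta$, gap $\lambda$ implies $h=\Omega(\lambda)$, and expansion $h$ implies gap $\Omega(h^2)$. This gives the spectral bound quoted in the introduction.

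### Proof of Corollary 2.3

Guess the size $k$ and the largest score of an optimal set. Set all larger scores to zero and rescale to $[0,1]$. The optimal set now has mean score at least $1/n$, or at least $\rho$ in the restricted problem. Guess a lower bound $\rho'$ on this mean that is correct within a factor 2.

Apply Theorem 2.2 with expansion parameter $\max\{\gamma/(2\Delta),1/n\}$. Its output has $c(S')/\sqrt{|S'|}=\Omega(\rho'\sqrt k)$. The expansion guarantee holds whenever the algorithm returns a set, even under an incorrect guess. We may therefore return the best set over all guesses. ∎

### Proof of Lemma 3.2

We use whichever of two known results gives the larger term in $\eta$.

The weighted vertex Cheeger inequality of Kwok, Lau and Tung (2022) yields either a nonempty set $A$ with $\sigma(A)\le1/2$ whose outer boundary $X$ has $\sigma(X)\le\psi\sigma(A)$, or a $\sigma$-reversible Markov chain on $G_W$ with spectral gap $\Omega(\psi^2/\log\Delta)$. The first outcome gives the separation, after exchanging sides if necessary.

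In the second outcome, run the lazy chain from $\sigma$ for $t=O(\psi^{-2}\log\Delta)$ steps, so that all nontrivial eigenvalues of the $t$-step chain are at most $1/2$. Then
$$\mathbb E[f(u)(1-f(u'))]\ge\bar f-\bar f^2-\tfrac12\operatorname{Var}_\sigma f\ge\tfrac12\bar f(1-\bar f),$$
and $v$ is visited with probability at most $(t+1)\sigma_v$.

The vertex-capacitated multicommodity flow-cut theorem (Leighton and Rao, 1999; Feige et al., 2008) yields either a separation with $\sigma(X)<\psi\sigma(A\cup X)\sigma(B\cup X)$, or a routing of the demands $\sigma_u\sigma_{u'}$ with load $O(\psi^{-1}\log n)\sigma_v$ at each $v$. A random path from this routing has independent endpoints, and so mixes $\sigma$. ∎

### Proof of Lemma 3.3

Start with $W=V\setminus Y$. While $G_W$ has a separation with $\pi(A)\le\pi(B)$ and $\pi(X)<\frac\eta2\pi(A\cup X)$, replace $W$ by $B$.

Let $D=V\setminus W$, and let $X^*$ be the union of $Y$ and all separators used. Then $(D\setminus X^*,X^*,W)$ is a separation of $G$, and $\pi(X^*)\le\pi(Y)+\frac\eta2\pi(D)$. By (E),
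$$\min\{\pi(D),\pi(W\cup X^*)\}\le\xi+\pi(D)/2.$$
We claim that $\pi(D)\le2\xi$ throughout. This holds initially. If it holds before a step, then afterwards $\pi(W\cup X^*)\ge0.49$ and $\pi(D)\le0.02+0.5/0.95<0.55$. The right side above is less than $0.29$, so the minimum is $\pi(D)$, and the claim follows. Take $V'$ to be the final $W$. ∎

### Proof of Lemma 4.2

The vertices removed while processing a level-$j$ cluster $U$ have $w^j$-weight at most $\psi w^j(U)\le\psi\min\{k,2^jx(U)\}$. Hence at most $\psi k/8$ of them are saturated, and the others have $x$-weight at most $\psi x(U)$. Summing over clusters and levels gives $x(F)\le L\psi k=\gamma k/32$.

The cores are disjoint, and a core of level $j$ has $x$-weight more than $2^{-j}k/2$. This proves the second bound.

Suppose (b) and (c) fail. Start from $V$, and whenever the current set is separated, follow the side containing more vertices of $S$. Stop at the first set $W$ with $|S\cap W|\le3k/4$. Let $Y$ be the union of the separators encountered. It contains the outer boundary of $W$, and
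$$|S\cap(W\cup Y)|\ge3k/8,\qquad |S\setminus W|\ge k/4 .$$
Thus $|S\cap Y|\ge\gamma k/4$. These separators come from at most $L$ clusters, so they contain at most $L\psi k/8\le\gamma k/8$ saturated vertices. This gives (a). ∎

### Proof of Lemma 4.3

Fix a separation of $G$, and put $D=A\cup X$. Since $h(S)\ge\gamma$, we have $|S\cap X|\ge\gamma\min\{|S\cap D|,|S\setminus D|\}$. Both terms of this minimum are at least $|(S\cap D)\setminus U|-|S\cap D\cap U|$. For the second term, this follows from
$$|S\setminus D|\ge|S\cap U|-|S\cap D\cap U|\quad\text{and}\quad|S\cap U|\ge|S\setminus U|.$$
So $\mathbf 1_S$ satisfies (2).

Now let $z\in P_U$ have excess at most $\varepsilon$. Put $w^\circ=8w^j\mathbf 1_U$ and $w=z+w^\circ$, and let $\sigma,\pi$ be their normalizations. We have $4k<w^\circ(V)\le8k$ and $w\le65$. The stated bounds on $\pi$ follow, as does $\sigma\le2\pi$. The walk that certified the core gives (M).

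For (E), name the sides of a separation so that $\sigma(A)\le\sigma(B)$. The walk starts in $A$ and ends outside $A$ with probability at least $\sigma(A)/4$, and it then meets $X$. Hence $\sigma(A)\le4\sigma(X)/(15\eta)$, and so $w^\circ(D)\le w^\circ(X)/(3\eta)$.

Because $z\le1$, the excess equals $\frac1k\sum_{v\in U}(z_v-w^\circ_v)_+$. Thus $z(D\cap U)\le w^\circ(D)+\varepsilon k$. By (2),
$$w(D)\le w^\circ(D)+2z(D\cap U)+\frac{z(X)}\gamma\le3w^\circ(D)+2\varepsilon k+\frac{z(X)}\gamma\le\frac{w(X)}\eta+2\varepsilon k .$$
Dividing by $w(V)>5k$ proves (E). ∎

### Proof of Lemma 5.1

**Few shallow trees suffice.** Let $Y$ consist of the heavy vertices and at most $m$ light vertices. We first find a rooted forest in $G-Y$ of depth at most $6R$ that has at most $m/1000$ trees and covers $\pi$-mass at least $0.999$.

By (E), a set of mass $p\in[2\varepsilon,1-2\varepsilon]$ has outer boundary of mass at least $\frac\eta2\min\{p,1-p\}$. Hence a breadth-first forest of depth $R$ from $V_{\rm top}$ covers mass at least $1-2\varepsilon$. It has at most $N/\varepsilon$ trees. Since $|Y|\le N$, deleting $Y$ leaves at most $N/\varepsilon+\Delta N\le2N/\varepsilon$ fragments, each of diameter at most $2R$.

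We have $\pi(Y)\le2\varepsilon+1/\ell$. Lemma 3.3 therefore gives $V'$ with $\pi(V')\ge1-2\cdot10^{-4}$. Call a fragment *good* if its intersection with $V'$ has mass at least $\varepsilon^2/N$. Good fragments cover mass at least $\pi(V')-4\varepsilon\ge0.999$.

Within $G_{V'}$, neighborhoods grow by a factor $1+\eta/2$ per step until their mass exceeds $1/3$. Also $(1+\eta/2)^R\ge\varepsilon^{-3}$. Thus, around any vertex of a good fragment, the ball of radius $3R$ in $G-Y$ has mass at least $\min\{1/(\varepsilon N),1/3\}$.

Greedily choose a maximal disjoint family of radius-$3R$ balls with at least this mass. This does not require knowing $V'$. There are at most $\varepsilon N+3\le m/1000$ centers, and every vertex of a good fragment is within distance $6R$ of one. Breadth-first search from the centers gives the forest.

**Choosing the hubs.** Give each $v$ supply $m\sigma_v$. While the remaining supply $s$ exceeds $m/100$, perform the following round.

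Construct the forest above, with $Y$ consisting of the heavy vertices and the existing hubs. Process each tree from the leaves upward. A vertex collects its own remaining supply and whatever its children pass to it. If the amount is at least 1, it becomes a *candidate* and passes nothing. Otherwise it passes the amount to its parent, if it has one.

Light vertices have supply at most $2/\ell$, so candidates collect amounts in $[1,\Delta+1]$. At most $2m/1000$ supply lies outside the forest, and at most $m/1000$ is left at roots. The candidates therefore collect at least $s/2$.

Choose $i$ so that the candidates with amounts in $[2^i,2^{i+1})$ collect at least $s/(2L)$. Make them hubs, and ship to them a $2^{-i}$ fraction of the supply they collected, along the tree paths. All other supply stays at its origin.

Each hub receives an amount in $[1,2)$, so there are at most $m$ hubs and at most $m$ rounds. In this round every other vertex carries at most $2^{-i}$, and $s$ is multiplied by at most $1-2^{-i}/(2L)$. The values $2^{-i}$ over all rounds therefore sum to at most $2L\ln100+1$. Every vertex carries at most $2L\ln100+3\le10L$ in total. ∎

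### Proof of Lemma 5.2

Define the *access path* of $v$ by following a uniformly random portion of its initial supply. The path *fails* if that portion was not shipped. From a $\sigma$-random vertex, it fails with probability at most $1/100$ and visits any given vertex with probability at most $10L/m$. Let $\hat\sigma(Z')$ be the probability that it ends in a set $Z'$ of hubs.

**Sampling.** Draw a walk from (M) and append independent access paths at its two ends. The result is *valid* if neither access path fails and the walk has at most $\ell$ distinct vertices, all light. The walk has at most $1/\eta$ distinct vertices in expectation, so the result is invalid with probability at most
$$\frac2{100}+\frac1{\eta\ell}+\frac{2\varepsilon}\eta\le\frac1{32}.$$
Suppose $\hat\sigma(Z')\in[1/4,5/8]$. Apply the mixing inequality with $f(v)$ equal to the probability that the access path of $v$ ends in $Z'$. A sample is then a valid link across the cut $Z'$ with probability at least $\frac3{32}-\frac1{32}=\frac1{16}$.

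Draw a Poisson number of samples with mean $256m$, and keep the valid ones. For each such $Z'$, fewer than $8m$ links cross with probability at most $e^{-2m}$. There are at most $2^m$ choices of $Z'$.

The number of links through a vertex is Poisson with mean at most $256m(\delta/\eta+20L/m)\le5400L$. Discard every link containing a vertex that lies in more than $\kappa$ links. Given that a link is present, the other links form the same Poisson process. So it is discarded with probability at most $3\ell\cdot2^{-\kappa}\le\varepsilon$.

Consequently, with probability at least $1/2$, at most $512m$ links are drawn, at most $m$ are discarded, and every cut with $\hat\sigma(Z')\in[1/4,5/8]$ retains at least $7m$ links.

**Trimming.** The resulting multigraph on the hubs has degree at most $\kappa$; ignore its loops. While a Cheeger sweep finds a cut with at most one edge per vertex of its smaller side, delete the side of smaller $\hat\sigma$-mass.

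At most $m$ edges ever join deleted hubs to remaining hubs. If the deleted mass reached $1/4$, then at the first such time it would be at most $5/8$, contradicting the cut bound. The final set $Z$ thus has $\hat\sigma(Z)\ge0.99-0.25\ge1/2$. Its Laplacian gap exceeds $1/(2\kappa)$, so its edge expansion is at least $1/(4\kappa)$. We can check success and repeat if necessary. ∎

### Proof of Lemma 5.4

Put $\Lambda=3\ell\kappa$. It suffices to show that a $\Lambda$-routable set $S'$ with $|S'|<N/8$ remains routable after adding some vertex. Routability can be tested by a maximum flow computation.

Split each vertex of $S'$ into an in-copy and an out-copy, joined by an arc of capacity $\Lambda$. Give infinite capacity to the arcs representing graph edges and to the arcs from $Z$ to the sink. Take an integral routing. Call a copy *free* if it can reach the sink in the residual network.

If some $u\notin S'$ has a neighbor with a free in-copy, an augmenting path routes the unit from $u$, and we are done. Suppose there is no such $u$.

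Let $X$ be the set of vertices whose out-copy is free and whose in-copy is not. Every path in $G$ from $V\setminus S'$ to $Z$ meets $X$, as one sees from its portion after the last vertex outside $S'$. The vertices of $X$ are at capacity, and no flow passes from a free copy to a nonfree copy. Hence $\Lambda|X|\le|S'|$.

The flow of Lemma 5.1 delivers at least $m/2$ to $Z$. Its sources are light, so at most $2m\delta|S'|\le m/4$ originates in $S'$. Thus $|X|\ge m/(40L)$, and $|S'|\ge\Lambda m/(40L)>N/8$, a contradiction. ∎

### Proof of Lemma 5.5

**Short walks to $Z$.** We claim that there is a subprobability distribution on walks with at most $2\ell$ vertices, ending in $Z$, such that:

- its starting measure $\pi'$ satisfies $\pi'\le\pi$ and $\pi'(V)\ge1-7\varepsilon/\eta$;
- its expected number of visits to any vertex is at most $41L/m$.

Once existence is known, a flow linear program on $2\ell$ layers of $V$ finds it.

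Let $\nu$ be the law of a $\sigma$-random vertex, conditioned on its access path ending in $Z$. Then $\nu\le4\pi$. Apply Lemma 3.3 with $Y$ the heavy vertices, obtaining $\pi(V')\ge1-6\varepsilon/\eta$ and hence $2\nu(V')\ge1$. Every separation of $G_{V'}$ satisfies
$$\pi(A\cup X)-2\nu(A)\le\min\{\pi(A\cup X),\,2\nu(B\cup X)\}\le16\pi(X)/\eta .$$
By max-flow min-cut, the supplies $\pi|_{V'}$ can be routed in $G_{V'}$ to sinks of capacity $2\nu$, with throughput $\tau\le16\pi/\eta$.

Let $Q(u,v)$ be the flow from $u$ to $v$ divided by $\tau_u$. Start from $\pi|_{V'}$ and follow $Q$, stopping with the remaining probability. On $V'$, flow conservation gives
$$\tau Q=\tau-\pi\le(1-\eta/16)\tau .$$
The expected visits are therefore $\sum_t\pi Q^t=\tau\le1/m$. The mass that takes $\ell$ or more steps is at most $(16/\eta)e^{-\eta\ell/16}\le\varepsilon$, and we drop it.

The stopping measure is at most $2\nu$. Append an access path conditioned to end in $Z$. This adds at most $40L/m$ expected visits per vertex, and proves the claim.

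**Sampling tails.** Assume the first alternative of the lemma fails. Call a tree *large* if it has more than $\ell$ vertices, and put
$$t_v=\frac Nk\min\{z_v,\ \Pr[v\in T,\ T\text{ large}]\}.$$
The other trees contribute less than $\rho k/2$ to the expected score. By (4), $\sum_vc_vt_v\ge\rho N/2$.

A *window* consists of $\ell$ consecutive positions on the cyclic Euler tour of a large tree $T_0$. Sample each window a Poisson number of times, with mean $(m/k)\Pr[T=T_0]$. By (4) and $z\le9k\pi$:

- the total intensity is at most $4m$;
- windows starting at $v$ have intensity at most $18\Delta m\pi_v$;
- windows containing $v$ have intensity between $t_v$ and $18\Delta N\pi_v$.

Reject a window if it contains a heavy vertex. Otherwise, if it starts at $v$, keep it with probability $\pi'_v/\pi_v$ and append a walk from the claim, conditioned to start at $v$. The result, a *tail*, is a connected set of at most $3\ell$ vertices that meets $Z$.

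A window has score at most $\ell$. By (1), the expected total score of rejected windows is at most
$$\ell\,(36\Delta N\varepsilon+126\Delta m\varepsilon/\eta)\le\rho N/8 .$$
Let $p_v$ be the intensity of tails whose window contains $v$. It follows that $\sum_vc_v\min\{p_v,t_v\}\ge3\rho N/8$.

Heavy vertices have $p_v=0$, and light vertices have $t_v\le9$. So $v$ is covered with probability $1-e^{-p_v}\ge\min\{p_v,t_v\}/10$. The union of the windows of the tails therefore has expected score at least $\rho N/30$.

**Controlling congestion.** The number of tails through a vertex is Poisson with mean at most $18\Delta(1+41L)$. Discard each tail containing a vertex that lies in more than $\Delta\kappa$ tails. If there are more than $12m$ tails, discard them all.

Given that a tail is present, Poisson tail bounds show that it is discarded with probability at most $3\ell\cdot2^{-\kappa}+e^{-m}\le2\varepsilon$. This costs expected score at most $8\varepsilon N$.

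The union of the surviving windows has expected score at least $\rho N/40$, and its score never exceeds $12N$. It therefore has score at least $\rho N/80$ with probability $\Omega(\rho)$. Repeat until this occurs.

Let $S'$ be the union of $H$ and the surviving tails. It has $O(N)$ vertices. Routing along tails adds at most $3\ell\Delta\kappa$ to the load of any vertex, as required. ∎

### Proof of Theorem 2.4

We use Theorem 3.5 of Raghavendra, Steurer and Tulsiani (2012), together with the Gaussian estimate in their Remark 3.4. Under the Small-Set Expansion Hypothesis, for every $q$ and every sufficiently small $\theta>0$, there is a polynomial-time reduction from formulas to weighted graphs with these properties.

- If the formula is satisfiable, deleting at most a $2\theta$ fraction of the edge weight splits the graph into $q$ parts of equal volume.
- Otherwise, every cut with at least a $1/500$ fraction of the volume on each side contains an $\Omega(\sqrt\theta)$ fraction of the edge weight.

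Take $q=\lceil5/\alpha\rceil$. Round the weights to obtain a multigraph with $M$ edges, where $M$ is a sufficiently large polynomial. This changes the fractions by $o(1)$. Replace each vertex by a constant-degree expander on its half-edges, called its cloud. The resulting graph $G$ has $2M$ vertices and degree at most an absolute constant $\Delta_0$. Put $k=M$.

**Satisfiable formulas.** Deleting at most $3\theta M$ edges splits $G$ into parts of at most $\alpha M/2$ vertices. If $|S'|\ge\alpha M$, these parts can be grouped into two sides, each containing at least $|S'|/4$ vertices of $S'$. Taking one endpoint of each crossing edge of $G_{S'}$ as the separator gives $h(S')\le12\theta/\alpha$.

**Unsatisfiable formulas.** Let $A$ contain between a $1/200$ and a $1/2$ fraction of the vertices, and let it have $e$ boundary edges. Moving every cloud to its majority side moves $O(e)$ vertices and leaves $O(e)$ boundary edges. Either $e=\Omega(M)$, or the new cut is balanced enough for the second property to apply. In both cases $e=\Omega(\sqrt\theta M)$.

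The uniform distribution therefore satisfies (E) with $\eta=\Theta(\sqrt\theta)$ and $\varepsilon=1/200$. Lemma 3.3 gives a set of at least $M$ vertices with $h\ge\gamma$, where $\gamma=\Theta(\sqrt\theta)$. Choose $C$ so that $C\gamma^2>12\theta$.

**From search to satisfiability.** We cannot verify the expansion of an output, so we use the selector argument of Selman (1979). Given a satisfiable formula, set one variable in both ways. Build the two graphs with the same $M$, and run the supposed algorithm on their disjoint union, with a polynomial time limit.

If exactly one restriction is unsatisfiable, the algorithm's promise holds. Every correct output is connected and lies in the graph of that restriction. Repeat the algorithm, and discard the restriction whose graph contains the output more often. If both restrictions are satisfiable, either choice is harmless.

Continuing through the variables finds a satisfying assignment with high probability. This implies $\mathsf{NP}\subseteq\mathsf{BPP}$. ∎
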